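\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{prob}{Problem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathfrak{F}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\begin{document}
\title{\Large\bf Stabilization and Optimal Control for Linear MFSDEs\\ under Arbitrary Asymmetric Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

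\begin{center}
\begin{minipage}{5.6in}
\noindent{\bf Abstract.} We study linear mean-field stochastic differential equations with constant coefficients, whose mean-field terms are conditional expectations with respect to finitely many exogenous filtrations. The filtrations need not be nested or immersed, and they may jump at default times. Suppose first that the noise is additive. We prove that if the homogeneous system can be stabilized separately under each information structure, from every square integrable initial state, then one feedback stabilizes it under all of them, exponentially in mean square and almost surely. This feedback is a fixed finite combination of iterated conditional expectations of the state. It exists if and only if one of an explicit sequence of linear matrix inequalities is feasible. In that case the same inequalities give the worst-case ergodic quadratic cost, and a minimax theorem holds. With multiplicative Brownian and default noise the criterion remains sufficient; necessity and the minimax theorem are then proved for the larger class of all noise integrators satisfying It\^o's inequality. Finally, for nested filtrations the criterion reduces to finitely many Riccati inequalities, whereas for two non-nested filtrations the stability region is not semialgebraic, so that no finite test of Riccati type exists.
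\end{minipage}
\end{center}

\section{Introduction}

A default changes both the state of a financial system and what its participants know. Control problems with several defaults are usually set in a progressively enlarged filtration \cite{Pham}. Gou, Huang, Wang and Kang \cite{GHWK} combined this setting with mean-field stochastic differential equations (MFSDEs) of conditional type. Their model has three subfiltrations, which are arbitrary between defaults: two define the mean-field terms and one describes the observations. For a scalar wealth equation under its optimal feedback, they give a sufficient condition for mean square exponential stability. The estimate behind that condition, $\E[X\,\E[X|\M]]\le \E[X^2]$, holds for every $\sigma$-field $\M$. This suggests looking for the exact condition under which a system can be stabilized whatever the information is.

Exact stabilizability criteria are known without mean-field terms \cite{AZ} and for ordinary expectations \cite{HLY,SYZ}. In particular, Sun, Yuan and Zuo \cite{SYZ} recently proved that open-loop and closed-loop stabilizability coincide in the latter case. There is also an infinite horizon theory for conditioning on a Markov chain \cite{MWY} or on a common noise \cite{BJ}. These mean-field results split the state into its conditional mean and a remainder, which together satisfy a closed system. For a general filtration this system does not close. For two non-nested filtrations, the drift of $\E[X|\M^1_t]$ moreover contains $\E[\E[X|\M^2_t]|\M^1_t]$, whose drift contains expectations of third order, and so on. This is the infinite regress of Townsend \cite{Townsend}. As far as we know, even the following problem has not been solved.

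\begin{prob}\label{p:intro}
Let $W$ be a Brownian motion and $\mathbb A$ a compensated default process, and consider
$$
dX(t)=\big(A_0X(t)+A_1\E[X(t)|\M^1_t]+A_2\E[X(t)|\M^2_t]+Bu(t)\big)dt+\sigma_1dW_t+\sigma_2d\mathbb A_t
$$
in $\R^n$. For which matrices can the system be stabilized for every pair of filtrations $\M^1,\M^2$? Can the feedback gains be chosen without knowing the pair? What long-run quadratic cost can be guaranteed?
\end{prob}

Our first purpose is to solve this problem, for any number of filtrations and any prescribed inclusions among them. Our second purpose is to decide when the answer can be put in the customary form of finitely many Riccati or linear matrix inequalities (LMIs).

Several ingredients come from other fields. Predictions that hold for all information structures are studied in economics \cite{BM}. Chahrour and Ulbricht \cite{CU} describe the attainable forecast errors in discrete-time linear models by orthogonality relations, and Sayin, Akyol and Ba\c sar \cite{SAB} optimize over a single Gaussian information flow by semidefinite programming. We use such orthogonality relations as quadratic constraints in the sense of \cite{MR}. The method of proving a multiplier test exact by building a destabilizing uncertainty from a dual solution is known from \cite{MT}; see also \cite{KS}. Controllers that contain copies of the uncertainty appear in gain scheduling \cite{Packard}, and norm-bounded unknown noise coefficients in \cite{HP}. The main new step here is to realize the dual solution by genuine filtrations and a stationary solution of the adjoint backward equation, which defeats every adapted control.

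Our contributions, all for linear systems with constant coefficients and filtrations that do not depend on the control, are as follows. (i) Stabilizability in each environment separately, from random initial states, is equivalent to stabilizability in all of them by one feedback that uses finitely many iterated conditional expectations. It is also equivalent to feasibility of one of a sequence of LMIs (Theorem \ref{t:stab}). The resulting stability is exponential, in mean square and almost surely. (ii) Under these conditions the ergodic linear-quadratic problem satisfies a minimax theorem, a least favourable environment exists, and nearly optimal feedbacks can be chosen stabilizing (Theorem \ref{t:minimax}). (iii) The criterion is semialgebraic in all dimensions if and only if the prescribed inclusions form a chain (Theorems \ref{t:nested} and \ref{t:dichotomy}). (iv) For a family with two non-nested filtrations we compute the stability threshold exactly. In dimension four it is $\pi$ times the logarithmic mean of two decay rates (Theorem \ref{t:example}).

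One restriction should be stated at once. An environment specifies the noise as well as the filtrations. For additive noise, as in Problem \ref{p:intro}, all results hold with ordinary stochastic integrals. For multiplicative noise, the stabilization results and upper bounds still apply to ordinary Brownian and default integrals, but our proofs of necessity and of the lower bound use a weighted mean-field noise. We do not claim these two statements within the class of ordinary multiplicative integrals.

Section 2 formulates the problem. Section 3 introduces monotone Lyapunov operators and proves the duality on which the paper rests. Section 4 treats stabilization and optimal control. Section 5 compares nested and non-nested information, and Section 6 concludes.

\section{Problem Formulation}

Fix $\mathcal I=\{1,\dots,k\}$ with a partial order $\preceq$, which records the inclusions among the filtrations that are known in advance. If nothing is known, $\preceq$ is equality.

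All Hilbert spaces are real. If $x,x'$ are columns with entries in a Hilbert space $H$, then $[x,x']$ is the matrix of inner products of their entries. We put
$$
\langle x,x'\rangle=\tr[x,x'],\qquad \|x\|^2=\langle x,x\rangle,\qquad \|x\|_P^2=\langle x,Px\rangle .
$$
Operators on $H$ act on columns entry by entry, so they commute with real matrices. For $H=L^2(\Omega)$ we have $[x,x']=\E[xx'^\top]$ and $\|x\|^2=\E|x|^2$.

\begin{defn}
\begin{enumerate}[(i)]
\item A \emph{configuration} $\Pi$ is a family of orthogonal projections $\Pi_1,\dots,\Pi_k$ on a Hilbert space, with $\Pi_i\le\Pi_{i'}$ whenever $i\preceq i'$. For a word $w=i_1\cdots i_l$ we write $|w|=l$ and $\Pi_w=\Pi_{i_1}\cdots\Pi_{i_l}$, with $\Pi_\emptyset=I$.
\item A \emph{polynomial} is a finite sum $F(\Pi)=\sum_wF_w\Pi_w$, where the $F_w$ are real matrices of a common size. Its adjoint is $F^*(\Pi)=\sum_wF_w^\top\Pi_w^*$.
\item An operator function $F(\Pi)$ is \emph{regular} if it is a limit of polynomials in operator norm, uniformly over all configurations.
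\item A self-adjoint $F$ is \emph{decreasing} if $F(\Pi')\le F(\Pi)$ whenever $\Pi,\Pi'$ are configurations on the same space and $\Pi_i\le\Pi_i'$ for all $i$. It is \emph{increasing} if $-F$ is decreasing.
\end{enumerate}
\end{defn}

Filtrations are complete and right continuous. On a filtered probability space, $\mathbb L$ denotes the real predictable processes $h$ with $\int_0^T\|h(t)\|^2dt<\infty$ for all $T$. Fix integers $\nu,\nu'\ge0$, the numbers of multiplicative and additive noise channels.

\begin{defn}\label{d:env}
An \emph{environment} $\mathfrak e$ consists of
\begin{enumerate}[(i)]
\item a filtered probability space $(\Omega,\F,(\F_t)_{t\ge0},\mathbb P)$;
\item subfiltrations $\M^1,\dots,\M^k$, with $\M^i_t\subseteq\M^{i'}_t$ whenever $i\preceq i'$;
\item a linear map $\J$ from $\mathbb L^{\nu+\nu'}$ to the c\`adl\`ag martingales starting at zero, which satisfies It\^o's inequality
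\begin{equation}\label{e:ito}
\|\J_t(h)-\J_s(h)\|^2\le\int_s^t\sum_j\|h_j(r)\|^2dr,\qquad 0\le s\le t.
\end{equation}
\end{enumerate}
It is an \emph{It\^o environment} if $\J_t(h)=\sum_j\int_0^th_j\,dL_j$, where the $L_j$ are strongly orthogonal martingales with $d\langle L_j\rangle_t\le dt$.
\end{defn}

We apply $\J$ to $\R^n$-valued integrands coordinate by coordinate. By linearity, \eqref{e:ito} then holds with $\|\cdot\|_{P_0}$ on both sides, for every matrix $P_0\ge0$. An environment defines the configurations $\Pi_i(t)=\E[\,\cdot\,|\M^i_t]$ on $L^2(\Omega)$. The controlled system is
\begin{equation}\label{e:sde}
X(t)=X(0)+\int_0^t(AX+Bu)\,ds+\J_t\big(C_1X+D_1u,\dots,C_\nu X+D_\nu u,\sigma_1,\dots,\sigma_{\nu'}\big).
\end{equation}
Here $X(0)\in L^2(\F_0)^n$ and $u\in\mathbb L^m$. The coefficients $A,B,C_j,D_j$ are given polynomials, evaluated at $\Pi(s)$ at time $s$, and $\Sigma=(\sigma_1,\dots,\sigma_{\nu'})\in\R^{n\times\nu'}$. The \emph{homogeneous system} is \eqref{e:sde} with $\Sigma=0$. A polynomial $K$ defines the feedback
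\begin{equation}\label{e:fb}
u(t)=K(\Pi(t))X(t)=K_\emptyset X(t)+\sum_iK_i\E[X(t)|\M^i_t]+\sum_{i,i'}K_{ii'}\E\big[\E[X(t)|\M^{i'}_t]\big|\M^i_t\big]+\cdots.
\end{equation}
The sum is finite. The gains $K_w$ do not depend on the environment, although the conditional expectations do.

\begin{remark}
In an It\^o environment the $L_j$ may be Brownian motions, or compensated counting processes of non-simultaneous defaults with bounded intensities, after scaling. The number of defaults is unrestricted. The filtrations may be reset to full information at each default, as in \cite{GHWK}. Partial observation is also included. For example, if $B=(B_0+B_1\Pi_2)\Pi_3$ and the other control coefficients have the same form, then only the $\M^3$-adapted control $\Pi_3u$ acts, and it has a mean-field term with respect to $\M^2$.
\end{remark}

\begin{lemma}\label{l:basic}
\begin{enumerate}[(i)]
\item Sums, products and adjoints of regular functions are regular. If $F$ is regular and self-adjoint, and $F\ge\varepsilon I$ in all configurations for some $\varepsilon>0$, then $F^{-1}$ is regular.
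\item Let $F$ be regular and let $\pi\in\{0,1\}^k$ be a configuration on $\R$. If $\Pi_ix=\pi_ix$ for all $i$, then $F(\Pi)x=F(\pi)x$.
\item If $F$ is regular and $X$ is mean square continuous, then $t\mapsto F(\Pi(t))X(t)$ is mean square continuous outside a countable set.
\item In every environment, \eqref{e:sde} has a unique adapted, c\`adl\`ag, mean square continuous solution, both for $u\in\mathbb L^m$ and under \eqref{e:fb}.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) only the inverse needs comment: if $F\le cI$, then $F^{-1}=c^{-1}\sum_{l\ge0}(I-F/c)^l$ uniformly. Part (ii) holds for polynomials and passes to the limit.

An increasing family of projections has strong one-sided limits. Hence $\Pi_i(\cdot)$ preserves the class of $L^2$-valued functions with one-sided limits everywhere. This class is closed under locally uniform limits, and its members have countably many discontinuities. This proves (iii). The same fact shows that $\Pi_i(\cdot)h(\cdot)$ is strongly measurable for $h\in\mathbb L$. Being adapted, it has a version in $\mathbb L$.

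By \eqref{e:ito}, the differences $\delta_l$ of successive Picard iterates satisfy $\|\delta_{l+1}(t)\|^2\le c_T\int_0^t\|\delta_l(s)\|^2ds$ on $[0,T]$. This gives existence in (iv), and the same estimate with Gronwall's inequality gives uniqueness.
\end{proof}

\begin{prob}\label{p:main}
Let $C_0,D_0$ be polynomials with $n_0$ rows, and let $X(0)=0$. Call $u$ admissible in $\mathfrak e$ if $\limsup_{T\to\infty}T^{-1}\int_0^T\|X\|^2dt<\infty$. Put
$$
J(\mathfrak e,u)=\limsup_{T\to\infty}\frac1T\int_0^T\|C_0X+D_0u\|^2dt,\qquad V(\mathfrak e)=\inf_{u\text{ admissible}}J(\mathfrak e,u).
$$
Decide when one feedback stabilizes the homogeneous system in all environments. Compare the cost that one feedback can guarantee with $\sup_{\mathfrak e}V(\mathfrak e)$.
\end{prob}

\section{Monotone Lyapunov Operators and Duality}

In this section we show that a Lyapunov operator which decreases with information controls the system in every environment. We then construct such operators from LMIs, and construct an unfavourable environment when the LMIs fail.

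\subsection{A Verification Lemma}

\begin{defn}
A \emph{Lyapunov pair} $(P,K)$ consists of a regular, self-adjoint, decreasing $P$ and a polynomial $K$ with the following property. For some $\varepsilon>0$, in every configuration, $P\ge\varepsilon I$ and
\begin{equation}\label{e:lyap}
2\langle Px,(A+BK)x\rangle+\|(C_0+D_0K)x\|^2+\sum_{j=1}^\nu\|(C_j+D_jK)x\|_{P(0)}^2\le-\varepsilon\|x\|^2,\qquad x\in H^n.
\end{equation}
Here the matrix $P(0)$ is the value of $P$ at the zero configuration on $\R$.
\end{defn}

\begin{lemma}\label{l:ver}
Let $(P,K)$ be a Lyapunov pair. In every environment the feedback \eqref{e:fb} is admissible and $J\le\tr(\Sigma^\top P(0)\Sigma)$. Moreover, there are $M_0,\alpha>0$, independent of the environment and of $X(0)$, such that the homogeneous closed-loop system satisfies
\begin{equation}\label{e:exp}
\E|X(t)|^2\le M_0e^{-\alpha t}\,\E|X(0)|^2\quad(t\ge0),\qquad \limsup_{t\to\infty}\frac{\ln|X(t)|}{t}\le-\frac\alpha2\quad\text{a.s.}
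\end{equation}
\end{lemma}

\begin{proof}
Write $P_t=P(\Pi(t))$ and $v(t)=\|X(t)\|_{P_t}^2$. Let $f$ and $h$ be the drift and the integrand of the closed-loop equation. For $t'=t+\delta$ in a bounded interval, put $\mu=\J_{t'}(h)-\J_t(h)$. Then $\|\mu\|=O(\delta^{1/2})$ and $\E[\mu|\F_t]=0$. Thus $\Pi_i(t)\mu=0$ for all $i$. By Lemma \ref{l:basic}(ii), $P_t\mu=P(0)\mu$, and this vector is orthogonal to $X(t)$. Since $P_{t'}\le P_t$,
$$
v(t')\le\|X(t')\|_{P_t}^2\le v(t)+\int_t^{t'}\Big(2\langle P_tX(t),f(r)\rangle+\sum_j\|h_j(r)\|_{P(0)}^2\Big)dr+O(\delta^{3/2}).
$$
Sum over a partition and let its mesh tend to zero. Lemma \ref{l:basic}(iii), dominated convergence and \eqref{e:lyap} give, for $s<t$,
$$
v(t)-v(s)+\int_s^t\big(\varepsilon\|X\|^2+\|C_0X+D_0u\|^2\big)dr\le(t-s)\tr(\Sigma^\top P(0)\Sigma).
$$
This proves the first assertion.

Let $\Sigma=0$ and $\alpha=\varepsilon/\sup_\Pi\|P(\Pi)\|$. Then $v$ is nonincreasing and $v(t)-v(s)\le-\alpha\int_s^tv$, so $(1+\alpha(t-s))v(t)\le v(s)$. Iterating over fine partitions gives $v(t)\le e^{-\alpha t}v(0)$, and the mean square estimate follows. Doob's inequality and \eqref{e:ito} now give $\E\sup_{l\le t\le l+1}|X(t)|^2\le ce^{-\alpha l}$. Hence $\sum_le^{\alpha'l}\sup_{l\le t\le l+1}|X(t)|^2<\infty$ a.s.\ for each $\alpha'<\alpha$, which proves the almost sure estimate.
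\end{proof}

\subsection{A Sufficient Condition}

The LMIs are written in the variables of the adjoint equation. Let $y=(p,q_0,q_1,\dots,q_\nu)$, where $q_0$ has $n_0$ entries and the other blocks have $n$ entries. Put
\begin{equation}\label{e:ab}
a=A^*p+\sum_{j=0}^\nu C_j^*q_j,\qquad b=B^*p+\sum_{j=0}^\nu D_j^*q_j .
\end{equation}
In any configuration,
\begin{equation}\label{e:adj}
\langle a,x\rangle+\langle b,u\rangle=\langle p,Ax+Bu\rangle+\sum_{j=0}^\nu\langle q_j,C_jx+D_ju\rangle .
\end{equation}

Let $d\ge1$ bound the lengths of the words in all coefficients. Introduce independent real vector variables $\mathbf y=(y_w)_{|w|\le d}$, with $y_\emptyset=y$. Writing $y_w$ in place of $\Pi_wy$ in \eqref{e:ab} makes $a$ and $b$ linear functions of $\mathbf y$. Set
$$
Y=(y_w)_{|w|<d},\qquad z_{i,0}=(y_{iw})_{|w|<d},
$$
so that $z_{i,0}$ stands for the forecast $\Pi_iY$. For $N\ge1$, introduce further independent variables $\xi=(\xi_{i,l})_{i\in\mathcal I,\,1\le l\le N}$, each of the size of $Y$. Define
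\begin{equation}\label{e:filter}
z_{i,l}=2\xi_{i,l}-z_{i,l-1},\qquad \xi'_{i,l}=z_{i,l-1}-\xi_{i,l},\qquad e=\binom p\xi,\qquad e'=\binom{-a}{\xi'} .
\end{equation}
One may think of $e'$ as the drift of $e$. The $\xi_{i,l}$ are then the states of a chain of filters that records past values of the $i$-th forecast.

The unknowns of the LMI are a symmetric matrix $\mathsf Q=\left(\begin{smallmatrix}Q_0&S\\S^\top&-R\end{smallmatrix}\right)$, partitioned like $e$, a number $\beta$, and square matrices $M_{ii'l}$. They define the quadratic form
\begin{equation}\label{e:Phi}
\Phi(\mathbf y,\xi)=2e^\top\mathsf Qe'+|q_0|^2+\sum_{j=1}^\nu q_j^\top Q_0q_j+\beta|b|^2+\sum_{i\preceq i'}\sum_{l=0}^N(Y-z_{i',0})^\top M_{ii'l}\,z_{i,l},
\end{equation}
whose matrix is affine in the unknowns. Consider the finite-dimensional condition
\begin{equation}\tag{$\mathrm{LMI}_N$}\label{e:lmi}
Q_0>0\quad\text{and}\quad\Phi\text{ is positive definite},
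\end{equation}
and put, with $\inf\emptyset=+\infty$,
\begin{equation}\label{e:rho}
\rho=\inf\big\{\tr(\Sigma^\top Q_0^{-1}\Sigma):\ N\ge1,\ (\mathsf Q,\beta,M)\text{ solves \eqref{e:lmi}}\big\}.
\end{equation}

\begin{prop}\label{p:suff}
Every solution of \eqref{e:lmi} yields a Lyapunov pair with $P(0)=Q_0^{-1}$.
\end{prop}

\begin{proof}
Increasing $\beta$ preserves \eqref{e:lmi}, so we assume $\beta>0$.

{\bf Step 1: The operator $P$.} When $\mathbf y=0$, \eqref{e:filter} gives $\xi'=\mathsf N\xi$, where $\mathsf N$ is triangular with diagonal entries $-1$, and $\Phi=-2\xi^\top R\mathsf N\xi$. Thus $R\mathsf N+\mathsf N^\top R<0$, and $R>0$ by Lyapunov's theorem.

Given a configuration on $H$, let $\Delta$ be the projection that acts on each $H$-valued block $\xi_{i,l}$ by $\Pi_i$. For $p\in H^n$, the maximum of $\langle e,\mathsf Qe\rangle$ over all $\xi=\Delta\xi$ is attained at
\begin{equation}\label{e:xi}
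\xi=(\Delta R\Delta+I-\Delta)^{-1}\Delta S^\top p,\qquad\text{where}\quad\Delta(S^\top p-R\xi)=0 .
\end{equation}
The maximum equals $\langle p,Qp\rangle$, with
$$
Q=Q_0+S\Delta(\Delta R\Delta+I-\Delta)^{-1}\Delta S^\top,\qquad Qp=Q_0p+S\xi .
$$
By Lemma \ref{l:basic}(i), $Q$ is regular. Clearly $Q\ge Q(0)=Q_0$. Also $Q$ is increasing, because larger projections enlarge the set over which we maximize. Hence $P=Q^{-1}$ is regular, uniformly positive and decreasing, and $P(0)=Q_0^{-1}$.

{\bf Step 2: An operator inequality.} For some $\varepsilon_0>0$ we have $\Phi\ge\varepsilon_0|p|^2$. Expansion in an orthonormal basis extends this inequality to variables with entries in $H$. Apply it with $y_w=\Pi_wy$ and with $\xi$ from \eqref{e:xi}. The entries of $z_{i,l}$ and $\xi'_{i,l}$ lie in the range of $\Pi_i$. For $i\preceq i'$, the entries of $Y-z_{i',0}=(I-\Pi_{i'})Y$ are orthogonal to that range. So the last sum in \eqref{e:Phi} vanishes, and by \eqref{e:xi},
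$$
\langle\mathsf Qe,e'\rangle=-\langle Qp,a\rangle+\langle S^\top p-R\xi,\xi'\rangle=-\langle Qp,a\rangle .
$$
Therefore, for all $y$,
\begin{equation}\label{e:dualineq}
2\langle Qp,a\rangle-\|q_0\|^2-\sum_{j=1}^\nu\|q_j\|_{Q_0}^2-\beta\|b\|^2\le-\varepsilon_0\|p\|^2 .
\end{equation}

{\bf Step 3: The feedback.} Put $\Theta_0=I$ and $\Theta_j=Q_0^{-1}$ for $j\ge1$, and define the regular function
$$
\widetilde K=-\Big(\beta^{-1}I+\sum_{j=0}^\nu D_j^*\Theta_jD_j\Big)^{-1}\Big(B^*P+\sum_{j=0}^\nu D_j^*\Theta_jC_j\Big).
$$
Given $x\in H^n$, take $p=Px$, $u=\widetilde Kx$ and $q_j=\Theta_j(C_jx+D_ju)$. Then $b=-u/\beta$. By \eqref{e:adj}, inequality \eqref{e:dualineq} becomes
$$
2\langle Px,Ax+Bu\rangle+\sum_{j=0}^\nu\|C_jx+D_ju\|_{\Theta_j}^2+\beta^{-1}\|u\|^2\le-\varepsilon_0\|Px\|^2 .
$$
Thus $\widetilde K$ satisfies \eqref{e:lyap}. All operators involved are bounded uniformly over configurations. Hence every polynomial $K$ close enough to $\widetilde K$ satisfies \eqref{e:lyap} with a smaller $\varepsilon$.
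\end{proof}

\subsection{A Necessary Condition}

We now show that the LMIs lose nothing. Convex separation gives a family of inner products, the inner products give a semigroup, and the semigroup gives an environment.

\begin{lemma}\label{l:sep}
Let $r\le\rho$ be a real number. There are a separable Hilbert space $\mathcal H$, columns $y_w$ $(|w|\le d)$ and $\xi_{i,l}$ $(l\ge1)$ with entries in $\mathcal H$, and $\zeta\in\R^{n\times\nu'}$, such that
\begin{gather}
b=0,\qquad \Gamma:=[p,a]+[a,p]\ge\zeta\zeta^\top+\sum_{j=1}^\nu[q_j,q_j],\label{e:d1}\\
[e,e']+[e',e]=-\diag(\Gamma,0),\label{e:d2}\\
[Y-z_{i',0},z_{i,l}]=0\qquad(i\preceq i',\ l\ge0),\label{e:d3}
\end{gather}
and one of the following holds:
\begin{equation}\label{e:alt}
\text{\rm(A)}\quad p\ne0,\ \ q_0=0,\ \ \zeta=0;\qquad\qquad\text{\rm(B)}\quad2\tr(\zeta^\top\Sigma)-\|q_0\|^2\ge r .
\end{equation}
\end{lemma}

\begin{proof}
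Fix $N$ and add a symmetric $\nu'\times\nu'$ unknown $\Lambda$. By \eqref{e:rho} and the Schur complement formula, the three objects
$$
\Phi,\qquad\begin{pmatrix}Q_0&\Sigma\\\Sigma^\top&\Lambda\end{pmatrix},\qquad r-\tr\Lambda
$$
are never all positive definite. Separate this affine family from the open cone of positive definite triples. We obtain a nonzero positive semidefinite triple $(\mathsf G,\mathsf H,\theta)$ whose trace pairing with the family is nonpositive. An affine function that is bounded above is constant, so the coefficient of each unknown in this pairing vanishes.

Write $\mathsf G$ as a Gram matrix. The entries of $(\mathbf y,\xi)$ thereby become vectors of a Euclidean space. The coefficient of $\Lambda$ shows that
$$
\mathsf H=\begin{pmatrix}\Gamma_0&-\zeta\\-\zeta^\top&\theta I\end{pmatrix},\qquad\text{so that}\quad\Gamma_0\ge0,\quad\zeta\zeta^\top\le\theta\Gamma_0 .
$$
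The coefficient of $\beta$ gives $b=0$, and those of $M_{ii'l}$ give \eqref{e:d3} for $l\le N$. The coefficient of $\mathsf Q$ gives \eqref{e:d2} up to level $N$, with $\Gamma=\Gamma_0+\sum_{j\ge1}[q_j,q_j]$. The constant term gives
\begin{equation}\label{e:const}
\|q_0\|^2-2\tr(\zeta^\top\Sigma)+\theta r\le0 .
\end{equation}

These relations imply bounds that do not depend on $N$. By \eqref{e:d3}, $\|y_{iw}\|^2=\langle y_w,y_{iw}\rangle$, so $\|y_w\|\le\|y\|$ for all $w$. By \eqref{e:d2}, each entry of $\xi_{i,l}$ is orthogonal to the corresponding entry of $\xi'_{i,l}$. Since
\begin{equation}\label{e:pm}
z_{i,l-1}=\xi_{i,l}+\xi'_{i,l},\qquad z_{i,l}=\xi_{i,l}-\xi'_{i,l},
\end{equation}
corresponding entries of $z_{i,l}$ and $z_{i,l-1}$ have equal norms, and $\|\xi_{i,l}\|\le\|z_{i,0}\|$. Finally,
\begin{equation}\label{e:trace}
\tr\Gamma_0+\sum_{j=1}^\nu\|q_j\|^2=2\langle p,a\rangle\le c\|p\|\,\|y\| .
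\end{equation}
So $\|y\|^2+\theta$ bounds every entry of the triple, up to a constant. It is therefore positive, and we normalize it to $1$.

Let $N\to\infty$ along a diagonal subsequence on which $\theta,\zeta,\Gamma_0$ and all inner products converge. The limiting inner products are those of a countable family in a separable Hilbert space. Each scalar relation above involves finitely many vectors, so it holds in the limit, as does the normalization.

If $\theta>0$, divide all vectors by $\sqrt\theta$, and divide $\Gamma_0$ and $\zeta$ by $\theta$. Then \eqref{e:d1} holds, and \eqref{e:const} is (B). If $\theta=0$, then $\zeta=0$, so \eqref{e:d1} holds and \eqref{e:const} gives $q_0=0$. In this case $p=0$ would force $y=0$ by \eqref{e:trace}, contrary to the normalization. Thus (A) holds.
\end{proof}

\begin{lemma}\label{l:semi}
Let $r\le\rho$ be real. There are a strongly continuous contraction semigroup $e^{tG}$ on a separable Hilbert space $\mathcal H_0$, columns $y_w$ with entries in $\mathcal H_0$, and a matrix $\zeta$, such that \eqref{e:d1} and one of the alternatives \eqref{e:alt} hold, and
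\begin{equation}\label{e:orth}
Gp=-a,\qquad[e^{tG}(Y-z_{i',0}),z_{i,0}]=0\qquad(i\preceq i',\ t\ge0).
\end{equation}
\end{lemma}

\begin{proof}
Start from Lemma \ref{l:sep}. We construct $G$ through its Cayley transform, as in \cite{SF}. For a finitely supported real row vector $\gamma$, \eqref{e:d2} gives
$$
\|\gamma(e+e')\|^2-\|\gamma(e-e')\|^2=4\langle\gamma e,\gamma e'\rangle\le0 .
$$
So $\mathsf T:\gamma(e-e')\mapsto\gamma(e+e')$ is a well-defined contraction. Extend it to $\mathcal H$ by continuity, and by zero on the orthogonal complement of its domain. By \eqref{e:pm}, $\mathsf Tz_{i,l}=z_{i,l-1}$, and the norm of each entry is preserved. For a contraction, $\|\mathsf Th\|=\|h\|$ implies $\mathsf T^*\mathsf Th=h$. Hence $z_{i,l}=(\mathsf T^*)^lz_{i,0}$, and \eqref{e:d3} becomes
\begin{equation}\label{e:Tl}
[\mathsf T^l(Y-z_{i',0}),z_{i,0}]=0\qquad(i\preceq i',\ l\ge0).
\end{equation}

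We next remove the eigenvalue $-1$. Let $\mathsf E$ be the orthogonal projection onto $\ker(I+\mathsf T)$. The mean ergodic theorem for Hilbert space contractions states that $L^{-1}\sum_{l<L}(-\mathsf T)^l\to\mathsf E$ strongly, and that $\mathcal H_0:=\ker\mathsf E$ is the closure of the range of $I+\mathsf T$. In particular $\mathsf E\mathsf T=\mathsf T\mathsf E=-\mathsf E$. Averaging \eqref{e:Tl} gives $[\mathsf E(Y-z_{i',0}),z_{i,0}]=0$. Since $2e=(I+\mathsf T)(e-e')$, we also have $\mathsf Ee=0$.

Now apply $I-\mathsf E$ to all the vectors. This preserves \eqref{e:Tl}, the equation $b=0$ and the relation $\mathsf T(e-e')=e+e'$. It does not change $p$ or $[p,a]$, and it can only decrease the matrices $[q_j,q_j]$, $j\ge0$. So \eqref{e:d1} and \eqref{e:alt} are preserved too.

On the invariant subspace $\mathcal H_0$, the operator $I+\mathsf T$ is injective and has dense range. Define $G(I+\mathsf T)h=(\mathsf T-I)h$ for $h\in\mathcal H_0$. Then
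$$
\langle G(I+\mathsf T)h,(I+\mathsf T)h\rangle=\|\mathsf Th\|^2-\|h\|^2\le0,\qquad(I-G)(I+\mathsf T)=2I .
$$
By the Lumer--Phillips theorem \cite{Pazy}, a densely defined dissipative operator $G$ with $I-G$ onto generates a strongly continuous contraction semigroup. From $\mathsf T(p+a)=p-a$ we get $Gp=-a$. Finally,
$$
\int_0^\infty\frac{t^l}{l!}e^{-t}e^{tG}dt=(I-G)^{-l-1}=\Big(\frac{I+\mathsf T}2\Big)^{l+1}.
$$
By \eqref{e:Tl}, the Laplace transform of the bounded continuous function $t\mapsto[e^{tG}(Y-z_{i',0}),z_{i,0}]$ vanishes at $1$ together with all its derivatives. The transform is analytic, so it is zero, and hence so is the function.
\end{proof}

\begin{prop}\label{p:nec}
For every real $r\le\rho$ there is an environment $\mathfrak e$ with one of the following properties.
\begin{enumerate}[\rm(A)]
\item For some $X(0)\ne0$, the homogeneous system satisfies $\|X(t)\|\ge\|X(0)\|$ for all $u\in\mathbb L^m$ and all $t\ge0$.
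\item $V(\mathfrak e)\ge r$.
\end{enumerate}
If $\nu=0$, it is an It\^o environment driven by Brownian motions.
\end{prop}

\begin{proof}
We use the objects of Lemma \ref{l:semi}.

{\bf Step 1: The filtrations.} Let $\mathsf g_t(h)$, $t\ge0$, $h\in\mathcal H_0$, be a centred Gaussian family, linear in $h$, with
$$
\E[\mathsf g_t(h)\mathsf g_s(h')]=\langle e^{(t-s)G}h,h'\rangle,\qquad s\le t .
$$
This is a valid covariance. Indeed, for $t_0<t_1<\cdots$ it is realized from independent isonormal processes $\mathsf g_{t_0},\mathsf n_0,\mathsf n_1,\dots$ by
$$
\mathsf g_{t_{l+1}}(h)=\mathsf g_{t_l}(O_lh)+\mathsf n_l\big((I-O_l^*O_l)^{1/2}h\big),\qquad O_l=e^{(t_{l+1}-t_l)G}.
$$
The family is stationary and mean square continuous. The conditional expectation of $\mathsf g_t(h)$ given the family up to time $s\le t$ is $\mathsf g_s(e^{(t-s)G}h)$. For a column $x$ with entries in $\mathcal H_0$ we write $x(t)=\mathsf g_t(x)$.

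Let $\F$ be the usual augmentation of the filtration generated by $\mathsf g$ and an independent Brownian motion $\widetilde W$. Let $\M^{i'}$ be the usual augmentation of the filtration generated by the processes $z_{i,0}(\cdot)$, $i\preceq i'$. These filtrations respect $\preceq$. For $t'>t$, the centred Gaussian vector $Y(t')-z_{i',0}(t')$ is independent of $\M^{i'}_t$ by \eqref{e:orth}. Letting $t'\downarrow t$, we get $\Pi_{i'}(t)Y(t)=z_{i',0}(t)$. Hence
$$
y_w(t)=\Pi_w(t)y(t),\qquad|w|\le d .
$$
So $a(t)$ and $b(t)=0$ are given by \eqref{e:ab} in the configuration $\Pi(t)$.

{\bf Step 2: The noise.} Since $Gp=-a$, the process $\mu(t)=p(t)-p(0)+\int_0^ta(s)ds$ is a martingale. It is jointly Gaussian with $\mathsf g$ and has stationary increments. Thus it is an $\F$-Brownian motion, with covariance matrix
$$
\lim_{t\downarrow0}t^{-1}\big(2[p,p]-[e^{tG}p,p]-[p,e^{tG}p]\big)=\Gamma .
$$
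Let the column $\eta$ be an orthonormal basis of the span of the entries of $q_1,\dots,q_\nu$. Write $q_j=\Xi_j\eta$, so that $\Xi_j\Xi_j^\top=[q_j,q_j]$. By \eqref{e:d1} there is a matrix $\Xi=(\Xi_1,\dots,\Xi_\nu,\zeta,\Xi')$ with $\Xi\Xi^\top=\Gamma$. With $\dagger$ denoting the pseudoinverse, $W=\Xi^\dagger\mu+(I-\Xi^\dagger\Xi)\widetilde W$ is a standard $\F$-Brownian motion and $\mu=\Xi W$. Split it accordingly as $W=(W_1,\dots,W_\nu,W_0,W')$. We have obtained a stationary solution of the adjoint equation
\begin{equation}\label{e:bsde}
dp(t)=-a(t)dt+\sum_{j=1}^\nu\Xi_jdW_j+\zeta\,dW_0+\Xi'dW',\qquad b(t)=0 .
\end{equation}
Define
\begin{equation}\label{e:worstJ}
\J_t(h)=\sum_{j=1}^\nu\int_0^t\E[h_j(s)\eta(s)^\top]\,dW_j(s)+\sum_{j=1}^{\nu'}\int_0^th_{\nu+j}(s)\,dW_{0,j}(s).
\end{equation}
Bessel's inequality gives \eqref{e:ito}, so the environment is complete. If $\nu=0$, the first sum is absent.

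{\bf Step 3: Duality.} For a square integrable random vector $h_j$ we have $\tr(\Xi_j^\top\E[h_j\eta(t)^\top])=\langle q_j(t),h_j\rangle$. Apply It\^o's product formula to \eqref{e:sde} and \eqref{e:bsde}, and use \eqref{e:adj} with $b=0$. For every initial state and every control,
\begin{equation}\label{e:pair}
\langle p(T),X(T)\rangle-\langle p(0),X(0)\rangle=T\tr(\zeta^\top\Sigma)-\int_0^T\langle q_0(t),C_0X+D_0u\rangle dt .
\end{equation}
For the homogeneous system the trace term is absent.

In case (A) of \eqref{e:alt}, take $X(0)=p(0)$. Then $\langle p(T),X(T)\rangle=\|p\|^2$. Since $\|p(T)\|=\|p\|$, we get $\|X(T)\|\ge\|p\|=\|X(0)\|$.

In case (B), take $X(0)=0$ and an admissible $u$. The inequality $\|x\|^2\ge2\langle q_0(t),x\rangle-\|q_0\|^2$ and \eqref{e:pair} give
$$
\frac1T\int_0^T\|C_0X+D_0u\|^2dt\ge2\tr(\zeta^\top\Sigma)-\|q_0\|^2-\frac2T\|p\|\,\|X(T)\| .
$$
By admissibility, $\|X(T)\|$ is bounded along some sequence $T\to\infty$. Hence $J(\mathfrak e,u)\ge r$.
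\end{proof}

\section{Stabilization and Optimal Control}

We can now solve Problem \ref{p:main}, and with it Problem \ref{p:intro}.

\subsection{Mean Square and Almost Sure Exponential Stabilization}

\begin{thm}\label{t:stab}
For the homogeneous system \eqref{e:sde}, the following are equivalent.
\begin{enumerate}[(i)]
\item In every environment and for every $X(0)\in L^2(\F_0)^n$, there is a control $u\in\mathbb L^m$ with $\liminf_{t\to\infty}\E|X(t)|^2=0$.
\item \eqref{e:lmi} is feasible for some $N$.
\item A Lyapunov pair exists.
\item There are a polynomial $K$ and constants $M_0,\alpha>0$ such that, under the feedback \eqref{e:fb}, both estimates \eqref{e:exp} hold in every environment and for every $X(0)\in L^2(\F_0)^n$.
\end{enumerate}
If $\nu=0$, the equivalence also holds with (i) and (iv) restricted to It\^o environments.
\end{thm}

\begin{proof}
Proposition \ref{p:suff} gives (ii)$\Rightarrow$(iii), Lemma \ref{l:ver} gives (iii)$\Rightarrow$(iv), and (iv)$\Rightarrow$(i) is clear. Suppose that (ii) fails, so that $\rho=+\infty$. Apply Proposition \ref{p:nec} with $\Sigma=0$ and $r=1$. Alternative (B) is impossible, since $u=0$ has zero cost. So (A) holds and (i) fails. If $\nu=0$, it fails in an It\^o environment.
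\end{proof}

In (i) the control may be nonlinear and may be tailored to the entire environment, and no uniformity is assumed. Taking all control coefficients equal to zero gives an exact criterion for stability, in particular for stability under any given feedback \eqref{e:fb}.

\begin{remark}
The obstruction in Proposition \ref{p:nec} fits into a Brownian filtration enlarged by defaults. Future increments of $W$ are independent of $\F_t$. Hence each $\mathsf g_t(h)$ is the sum of a Wiener integral of $W$ over $[0,t]$ and an element of a fixed separable Gaussian space independent of $W$. The construction therefore needs only $W$ and countably many independent normal variables at the initial time. Suppose, as in \cite{GHWK}, that all defaults occur by a fixed time $T$, and let the Brownian motion have large enough dimension. We can take those variables from its increments on $[T,T+1]$, start at time $T+1$, and add the independent $\sigma$-field $\F_T$ to every $\M^i$. So full disclosure at these defaults does not weaken the criterion, provided that random states at positive initial times are allowed. Even for ordinary expectations, deterministic initial states lead to a different criterion \cite{SYZ}.
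\end{remark}

\subsection{A Minimax Theorem}

\begin{thm}\label{t:minimax}
Suppose that the conditions of Theorem \ref{t:stab} hold, and let $\rho$ be given by \eqref{e:rho}.
\begin{enumerate}[(i)]
\item For each $\delta>0$ there is a polynomial $K$ as in Theorem \ref{t:stab}(iv) whose feedback is admissible and has cost at most $\rho+\delta$ in every environment.
\item There is an environment $\mathfrak e^*$, with subfiltrations generated by stationary Gaussian processes, such that $V(\mathfrak e^*)=\rho$.
\end{enumerate}
Consequently, with $K$ ranging over the polynomials whose feedback is admissible in every environment,
$$
\max_{\mathfrak e}\ \inf_{u\text{ admissible}}J(\mathfrak e,u)=\inf_K\ \sup_{\mathfrak e}J(\mathfrak e,KX)=\rho .
$$
If $\nu=0$, the same holds with $\mathfrak e$ restricted to It\^o environments.
\end{thm}

\begin{proof}
By Theorem \ref{t:stab}(ii), $\rho$ is finite. Part (i) follows from Proposition \ref{p:suff} and Lemma \ref{l:ver}. It implies $V(\mathfrak e)\le\inf_K\sup_{\mathfrak e'}J(\mathfrak e',KX)\le\rho$ for every $\mathfrak e$. Now apply Proposition \ref{p:nec} with $r=\rho$. Alternative (A) contradicts Theorem \ref{t:stab}(i). So the environment constructed there has $V\ge\rho$, which proves the remaining assertions.
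\end{proof}

\section{Nested and Non-nested Information}

In this section we determine when the sequence of LMIs can be replaced by a finite algebraic test.

\subsection{Nested Filtrations}

Suppose that $\preceq$ is total, and number the filtrations so that $\M^1\supseteq\cdots\supseteq\M^k$. For $0\le i\le k$ and a regular $F$, let $F^{(i)}$ be the matrix obtained by setting $\Pi_1=\dots=\Pi_i=1$ and $\Pi_{i+1}=\dots=\Pi_k=0$.

\begin{thm}\label{t:nested}
For a total order, the conditions of Theorem \ref{t:stab} hold if and only if there are symmetric matrices $P_0\ge P_1\ge\dots\ge P_k>0$ and matrices $K_0,\dots,K_k$ such that
\begin{equation}\label{e:ric}
\widehat A_i^\top P_i+P_i\widehat A_i+\widehat C_{0i}^\top\widehat C_{0i}+\sum_{j=1}^\nu\widehat C_{ji}^\top P_0\widehat C_{ji}<0,\qquad0\le i\le k,
\end{equation}
where $\widehat A_i=A^{(i)}+B^{(i)}K_i$ and $\widehat C_{ji}=C_j^{(i)}+D_j^{(i)}K_i$. In that case $\rho$ is the infimum of $\tr(\Sigma^\top P_0\Sigma)$ over these solutions.
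\end{thm}

\begin{proof}
If $(P,K)$ is a Lyapunov pair, then $P_i=P^{(i)}$ and $K_i=K^{(i)}$ satisfy \eqref{e:ric}, and the $P_i$ are ordered because $P$ is decreasing. Conversely, put $\Pi_0=I$, $\Pi_{k+1}=0$ and $E_i=\Pi_i-\Pi_{i+1}$. The $E_i$ are mutually orthogonal projections with sum $I$, and every polynomial $F$ equals $\sum_iF^{(i)}E_i$. Given a solution of \eqref{e:ric}, set
$$
K=\sum_{i=0}^kK_iE_i,\qquad P=\sum_{i=0}^kP_iE_i=P_0-\sum_{i=1}^k(P_{i-1}-P_i)\Pi_i .
$$
Then $P$ is decreasing, and \eqref{e:lyap} splits into the inequalities \eqref{e:ric}. So $(P,K)$ is a Lyapunov pair with $P(0)=P_0$. Finally, Proposition \ref{p:suff}, Lemma \ref{l:ver} and Theorem \ref{t:minimax} show that $\rho$ is the infimum of $\tr(\Sigma^\top P(0)\Sigma)$ over Lyapunov pairs.
\end{proof}

\begin{remark}
Let $k=1$, with no control and no cost. Without the constraint $P_0\ge P_1$, \eqref{e:ric} is the criterion of \cite[Theorem 3.3]{SYZ} for ordinary expectations. For the scalar equation with $A=a_0+a_1\Pi_1$ and $C_j=c_j$, our criterion reads $2a_0+2\max(a_1,0)+\sum_jc_j^2<0$. The left side is the constant coefficient form of the quantity used for the wealth equation in \cite[Section 5.1]{GHWK}.
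\end{remark}

\subsection{Non-nested Filtrations}

Let $k=2$, with no prescribed inclusion. Let $F$ be a real matrix whose eigenvalues have negative real parts, and let $f,\ell$ be real vectors with $\ell^\top f=0$. For $c\in\R$ consider the equation without noise or control
\begin{equation}\label{e:ex}
\dot X=(I-Z)\mathsf F(I+Z)X,\qquad\mathsf F=\begin{pmatrix}F&0\\0&F\end{pmatrix},\qquad Z=c\begin{pmatrix}0&-f\ell^\top\Pi_2\\f\ell^\top\Pi_1&0\end{pmatrix}.
\end{equation}
Since $Z^2=0$, the drift is similar to $\mathsf F$ in every configuration. So \eqref{e:ex} is stable for all $c$ if the information is constant in time. Any instability is caused by the arrival of news.

Put $\varphi(t)=\ell^\top e^{tF}f$ for $t\ge0$ and $\varphi(t)=0$ for $t<0$. Since $\varphi(0)=0$, we have $\varphi\in H^1(\R)$, and the Fourier transform $\widehat\varphi(\omega)=\ell^\top(\ii\omega-F)^{-1}f$ is $O(\omega^{-2})$ at infinity. Define
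$$
\kappa=\frac1{2\pi}\int_\R|\im\widehat\varphi(\omega)|\,d\omega .
$$

\begin{thm}\label{t:example}
If $|c|\kappa<1$, then \eqref{e:ex} satisfies \eqref{e:exp} uniformly over all pairs of filtrations. If $|c|\kappa\ge1$, then for some pair of filtrations it has a solution with $\E|X(t)|^2$ constant and positive. In particular, for $F=\left(\begin{smallmatrix}-\lambda_1&0\\1&-\lambda_2\end{smallmatrix}\right)$ with $0<\lambda_1<\lambda_2$, $f=(1,0)^\top$ and $\ell=(0,1)^\top$, the equation is mean square exponentially stable for all pairs of filtrations if and only if
\begin{equation}\label{e:logmean}
|c|<\pi\,\frac{\lambda_2-\lambda_1}{\ln\lambda_2-\ln\lambda_1}.
\end{equation}
\end{thm}

\begin{proof}
Write $X=(X_1,X_2)$, $U=(I+Z)X$ and $x_i=\ell^\top X_i=\ell^\top U_i$. The innovation
$$
L_i(t)=\Pi_i(t)x_i(t)-\Pi_i(0)x_i(0)-\int_0^t\Pi_i(s)\dot x_i(s)\,ds
$$
is a square integrable $\M^i$-martingale, by the tower property. Equation \eqref{e:ex} is equivalent to
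\begin{equation}\label{e:U}
dU_1=FU_1dt-cf\,dL_2,\qquad dU_2=FU_2dt+cf\,dL_1 .
\end{equation}
Indeed, either equation implies $\dot x_i=\ell^\top FU_i$, and one passes between them by differentiating $U-X=c(-f\Pi_2x_2,\,f\Pi_1x_1)$.

{\bf Step 1: Stability.} Fix $T$ and put $s_i=\|L_i(T)\|$. Take a uniform partition $(t_l)$ of $[0,T]$ with mesh $\delta$, and let $\Delta_lL_i=L_i(t_{l+1})-L_i(t_l)$. This increment is $\M^i_{t_{l+1}}$-measurable and orthogonal to $L^2(\M^i_{t_l})$. The definition of $L_i$ therefore gives
$$
\|\Delta_lL_i\|^2=\langle x_i(t_{l+1}),\Delta_lL_i\rangle+O(\delta\|\Delta_lL_i\|).
$$
The errors sum to $O(\delta^{1/2})$ by the Cauchy--Schwarz inequality. Hence
\begin{equation}\label{e:s}
s_i^2=\lim_{\delta\to0}\sum_l\langle x_i(t_{l+1}),\Delta_lL_i\rangle .
\end{equation}
Put $\widehat L_i(\omega)=\int_0^Te^{-\ii\omega t}dL_i(t)$ and $\chi(\omega)=\E\big[\widehat L_1(\omega)\overline{\widehat L_2(\omega)}\big]$. Each $L_i$ has orthogonal increments, so $\E|\widehat L_i(\omega)|^2=s_i^2$ and $|\chi|\le s_1s_2$. The same bounds hold for the Riemann sums of these integrals. By \eqref{e:U} and Fourier inversion, for $t\le T$,
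$$
x_2(t)-\ell^\top e^{tF}U_2(0)=c\int_0^T\varphi(t-s)\,dL_1(s)=\frac c{2\pi}\int_\R\widehat\varphi(\omega)e^{\ii\omega t}\widehat L_1(\omega)\,d\omega ,
$$
and similarly for $x_1$, with $-c$ and $L_2$. Substitute these formulas in \eqref{e:s}. By orthogonality of increments, the initial terms contribute real numbers $r_i$ with $|r_i|\le c_0s_i$, where $c_0$ does not depend on $T$. Dominated convergence gives
$$
s_2^2=\frac c{2\pi}\int_\R\widehat\varphi\,\chi\,d\omega+r_2,\qquad s_1^2=-\frac c{2\pi}\int_\R\widehat\varphi\,\overline\chi\,d\omega+r_1 .
$$
Conjugate the second identity and add it to the first. We obtain
$$
s_1^2+s_2^2\le2|c|\kappa s_1s_2+c_0(s_1+s_2).
$$
If $|c|\kappa<1$, then $s_1$ and $s_2$ are bounded uniformly in $T$. By \eqref{e:U}, orthogonality of increments and Fubini's theorem, $\int_0^\infty\|U\|^2dt<\infty$. The same is true of $X=(I-Z)U$. So condition (i) of Theorem \ref{t:stab} holds, and \eqref{e:exp} follows.

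{\bf Step 2: Instability.} Let $|c|\kappa\ge1$. Let $\Psi$ be the Fourier multiplier on $L^2(\R)$ with symbol $-\ii(c\kappa)^{-1}\sgn\im\widehat\varphi(\omega)$. The symbol is imaginary, odd and bounded by $1$. So $\Psi$ is a real, skew-adjoint contraction that commutes with translations. Write $(h*dW)(t)=\int_\R h(t-s)\,dW(s)$. Since $\|\Psi\|\le1$, there are jointly Gaussian two-sided Brownian motions $W_1,W_2$, with jointly stationary increments, such that
$$
\E\big[(h*dW_1)(t)\,(\widetilde h*dW_2)(t)\big]=\langle\Psi h,\widetilde h\rangle_{L^2(\R)},\qquad h,\widetilde h\in L^2(\R).
$$
Let $\M^i_t$ be generated by the increments of $W_i$ before time $t$, and let each $\F_t$ be the whole $\sigma$-field. Define
$$
U_1(t)=-c\int_{-\infty}^te^{(t-s)F}f\,dW_2(s),\qquad U_2(t)=c\int_{-\infty}^te^{(t-s)F}f\,dW_1(s).
$$
Then $x_1=-c\varphi*dW_2$ and $x_2=c\varphi*dW_1$. Put $\psi=c\Psi\varphi\in H^1(\R)$. Because $\Psi^*=-\Psi$, we have $\E[x_i(t)|W_i]=(\psi*dW_i)(t)$ for both values of $i$. Hence
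$$
\Pi_i(t)x_i(t)=\int_{-\infty}^t\psi(t-s)\,dW_i(s),\qquad\Pi_i(t)\dot x_i(t)=\int_{-\infty}^t\psi'(t-s)\,dW_i(s).
$$
The stochastic Fubini theorem gives $dL_i=\psi(0)\,dW_i$. Since the real part of $\widehat\varphi$ is even,
$$
\psi(0)=\frac1{2\pi\kappa}\int_\R(-\ii)(\sgn\im\widehat\varphi)\,\widehat\varphi\,d\omega=1 .
$$
So \eqref{e:U} holds, and $X=(I-Z)U$ is a nonzero stationary solution of \eqref{e:ex}.

{\bf Step 3: The special case.} Here $\widehat\varphi=(\lambda_1+\ii\omega)^{-1}(\lambda_2+\ii\omega)^{-1}$, so
$$
\kappa=\frac1\pi\int_0^\infty\frac{(\lambda_1+\lambda_2)\,\omega\,d\omega}{(\lambda_1^2+\omega^2)(\lambda_2^2+\omega^2)}=\frac{\ln\lambda_2-\ln\lambda_1}{\pi(\lambda_2-\lambda_1)} .
$$
This gives \eqref{e:logmean}.
\end{proof}

At the threshold in \eqref{e:logmean}, the symbol of $\Psi$ is $\pm\ii\sgn\omega$. Thus, in the critical environment, the news received by one agent is the Hilbert transform of the news received by the other.

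A set is \emph{semialgebraic} if it is defined by a finite Boolean combination of polynomial inequalities. We use two standard facts \cite{BCR}. By the Tarski--Seidenberg theorem, quantifying over finitely many real variables preserves this class. In particular, solvability of a finite system of Riccati equations or matrix inequalities with polynomial data is a semialgebraic condition. Also, a positive semialgebraic function on $(0,1)$ is asymptotic at $0$ to a constant multiple of a rational power.

\begin{thm}\label{t:dichotomy}
Consider the set of coefficients, of given dimensions and degree, for which the conditions of Theorem \ref{t:stab} hold. If $\preceq$ is total, this set is semialgebraic. If $\preceq$ has two incomparable elements, say $1$ and $2$, it is not semialgebraic even for the equations
$$
\dot X(t)=A_0X(t)+A_1\E[X(t)|\M^1_t]+A_2\E[X(t)|\M^2_t],\qquad A_0,A_1,A_2\in\R^{6\times6}.
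$$
For these equations, the level $N$ needed in Theorem \ref{t:stab}(ii) is unbounded.
\end{thm}

\begin{proof}
The first assertion follows from Theorem \ref{t:nested}. Let $1$ and $2$ be incomparable. Any pair $\M^1,\M^2$ extends to a family that respects $\preceq$: let $\M^{i'}$ be generated by those $\M^i$ with $i\in\{1,2\}$ and $i\preceq i'$. So Theorem \ref{t:example} applies. Take
$$
F=\begin{pmatrix}-1&0&0\\1&-1&0\\0&1&-\lambda\end{pmatrix},\qquad f=(1,0,0)^\top,\qquad\ell=(0,0,1)^\top,\qquad0<\lambda<1 .
$$
Then $\ell^\top Ff=0$, so $Z\mathsf FZ=0$. The drift in \eqref{e:ex} is therefore $\mathsf F+\mathsf FZ-Z\mathsf F$. It has the stated form, with matrices that are polynomial in $(\lambda,c)$. Here $\widehat\varphi=(1+\ii\omega)^{-2}(\lambda+\ii\omega)^{-1}$, and
$$
\kappa(\lambda)=\frac1\pi\int_0^\infty\frac{|1+2\lambda-\omega^2|}{(1+\omega^2)^2}\cdot\frac{\omega\,d\omega}{\lambda^2+\omega^2}=\frac1\pi\ln\frac1\lambda+O(1)\qquad(\lambda\downarrow0),
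$$
because the first factor is $1+O(\lambda+\omega^2)$ on $[0,1]$ and the integral over $[1,\infty)$ is bounded. If the set in question were semialgebraic, so would be the threshold $1/\kappa(\lambda)$. But $1/\kappa(\lambda)\sim\pi/\ln(1/\lambda)$ is not asymptotic to a multiple of any power of $\lambda$. Finally, feasibility of \eqref{e:lmi} for some $N\le N_0$ is a semialgebraic condition, so no $N_0$ suffices.
\end{proof}

\section{Conclusions}

For linear conditional MFSDEs with constant coefficients, stabilizability in every environment is equivalent to the existence of a Lyapunov operator that decreases with information. A finite number of iterated conditional expectations then suffices to stabilize all environments at once, and to come arbitrarily close to the worst-case optimal ergodic cost. The criterion is a finite system of Riccati inequalities for nested filtrations, and it has no finite algebraic form otherwise.

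Three questions remain: (i) to find the exact criterion when multiplicative noise is restricted to It\^o environments, where we have proved only sufficiency, since the integrator \eqref{e:worstJ} lies outside that class; (ii) to find the exact criterion when an infinite sequence of defaults is required to disclose all information; (iii) to treat filtrations that depend on the control.

\end{document}
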